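# Rigidity of copula martingale posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A martingale posterior can be specified by a sequence of bivariate copulas, with no likelihood or prior. Fong, Holmes and Walker asked which sequences are consistent under i.i.d. sampling, and what replaces the Kullback–Leibler property of a prior. We study univariate data and analytic, data-independent copulas whose updates have size $1/n$, up to factors that are polynomial on the logit scale. Suppose that, with positive probability, the predictive converges at some polynomial rate to even one absolutely continuous sampling distribution, subject to a tail condition if these factors are unbounded. We prove that the recursion is then, from its first step, a transformation model with at most three parameters. If the leading term of the copulas is a positive semidefinite kernel of finite rank, no rate needs to be assumed. In rank one, the only symmetric, strictly stochastically increasing sequences that survive are Gaussian or, eventually, conjugate gamma. The theorems of Doob and Schwartz therefore fail for martingale posteriors: we exhibit one that is inconsistent at every density, although its prior supports, in the Kullback–Leibler sense, every density at finite divergence from the initial guess. The mixture update with a fixed Gaussian copula lies outside our class.

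Keywords: Copula; Kullback–Leibler property; Lie algebra; Martingale posterior; Posterior consistency

## 1 Introduction

Consistency of a Bayesian posterior is largely a question about the support of the prior. Doob (1949) gives consistency at almost every distribution drawn from the prior, and Schwartz (1965) gives weak consistency at every density in its Kullback–Leibler support.

Fong, Holmes and Walker (2023) replace the likelihood and prior by a martingale of predictive distributions. Following Hahn, Martin and Walker (2018), they generate it from copula densities $c_1,c_2,\ldots$ through

$$p_n(y)=c_n\{P_{n-1}(y),P_{n-1}(Y_n)\}\,p_{n-1}(y). \tag{1.1}$$

Every choice of copulas gives a martingale, and hence a posterior. In their Section 6.3 they ask whether there is a general method for proving consistency of such models, what the conditions are in the parametric case, and whether the Kullback–Leibler property has a predictive analogue.

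We show that, for regular updates of size $1/n$, the freedom to choose the copulas is much smaller than it appears. Differentiating the predictive with respect to one of its inputs gives a vector field on the real line. Our main theorem says that a polynomial rate of convergence at a single distribution forces these fields to generate a Lie algebra of dimension at most three. For parametric copula models, convergence alone has the same consequence. A tail condition is part of the meaning of convergence when the updates are unbounded.

The Clayton family shows how restrictive this is. With parameters $\theta_n=1/n$, recursion (1.1) is a conjugate Bayesian model, consistent on a one-parameter family. With $\theta_n=2/n$ it is still a martingale, but the probability of convergence in the above sense is zero at every density.

The obstruction is that copula updates do not commute. The early observations leave a random imprint on the predictive, usually in infinitely many directions. Later observations can erase it at a polynomial rate in only finitely many. The same non-commutativity can give the implied prior full support, so support says little about what can be learned.

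Section 2 sets out the framework and related work, and Section 3 gives examples. Section 4 contains the results, and Section 5 discusses their limits. All proofs are in the Appendix.

## 2 A framework for copula models

### 2.1 The recursion

Fix a positive density $p_0$ on $\mathbb R$ and copula densities $c_n$ that do not depend on the data. With $H_n(u,v)=\int_0^u c_n(s,v)\,ds$, recursion (1.1) reads

$$P_n(y)=H_n\{P_{n-1}(y),P_{n-1}(Y_n)\}.$$

If $Y_{n+1},Y_{n+2},\ldots$ are drawn from the successive predictives, these converge weakly to a random distribution function $P_\infty$ with conditional mean $P_n$ (Berti et al., 2004). The law of $P_\infty$ given $Y_{1:n}$ is the *martingale posterior*. For $n=0$ we call it the *martingale prior*.

Unless stated otherwise, the $Y_i$ are instead i.i.d. from an absolutely continuous $F_0$ with density $f_0$. We write $\|\cdot\|$ for the supremum norm. Since $P_n$ is the posterior mean, weak consistency of the posterior requires $\|P_n-F_0\|\to0$.

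### 2.2 Regular and parametric models

Let $\sigma(z)=1/(1+e^{-z})$, let $\ell(dz)=\sigma'(z)\,dz$ be the logistic law, and write $\langle z\rangle=1+|z|$. On the logit scale the update is

$$h_n(z,w)=\operatorname{logit}H_n\{\sigma(z),\sigma(w)\}=z+\frac{A_n(z,w)}{n}.$$

**Condition 1 (Regularity).** Each $h_n$ is real analytic on $\mathbb R^2$, with $\partial_zh_n>0$ and $h_n(\cdot,w)$ onto $\mathbb R$. There are $C<\infty$ and $q\ge0$ such that, for all large $n$, the function $A_n$ and its partial derivatives of order at most two are bounded in absolute value by $C\langle z\rangle^q\langle w\rangle^q$.

We call the model *bounded* if $q=0$. Condition 1 requires neither symmetry nor positive definiteness, and $A_n$ need not converge.

The copula of a smooth $m$-parameter Bayesian model is formally $1+n^{-1}k$, where $k$ is a rank $m$ kernel built from the scores. The next condition expresses this on the logit scale.

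**Condition 2 (Parametric of rank $m$).** Condition 1 holds. There are a positive diagonal matrix $\Lambda$ and a vector $e=(e_1,\ldots,e_m)^{\mathrm T}$ of $C^2$ functions, centred and orthonormal under $\ell$, with $e,e',e''=O(\langle z\rangle^q)$, such that for large $n$

$$|A_n(z,w)-\bar e(z)^{\mathrm T}\Lambda e(w)|\le \frac{C\langle z\rangle^q\langle w\rangle^q}{n},\qquad \bar e(z)=\frac1{\sigma'(z)}\int_{-\infty}^z e\,d\ell .$$

Let $\mathcal C$ be the event that $\|P_n-F_0\|\to0$ and, if $q>0$, that for some finite $L$

$$|\operatorname{logit}P_n(y)|\le L\langle\operatorname{logit}F_0(y)\rangle\quad\text{for all $y$ and all large $n$}. \tag{2.1}$$

Condition (2.1) says that the predictive tails are no lighter than a fixed power of the true tails. It is not imposed on bounded models. Let $\mathcal C_{\rm poly}$ be the part of $\mathcal C$ on which $\|P_n-F_0\|=O(n^{-\delta})$ for some $\delta>0$.

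### 2.3 Transformation models

Put $T_n(\cdot\,;w_{1:n})=h_n(\cdot,w_n)\circ\cdots\circ h_1(\cdot,w_1)$. Then

$$\operatorname{logit}P_n=T_n(\operatorname{logit}P_0;W_{1:n}),\qquad W_j=\operatorname{logit}P_{j-1}(Y_j).$$

The *sensitivity fields* are

$$S_j(\cdot\,;w_{1:j})=\partial_{w_j}T_n/\partial_zT_n ,$$

which do not depend on the choice of $n\ge j$. We treat functions on $\mathbb R$ as vector fields, with bracket $[Z_1,Z_2]=Z_1Z_2'-Z_1'Z_2$ and pullback $T^*Z=(Z\circ T)/T'$. In this notation

$$S_j=T_{j-1}^*B_{j,w_j},\qquad B_{j,w}=\partial_wh_j(\cdot,w)/\partial_zh_j(\cdot,w). \tag{2.2}$$

**Definition 1.** The recursion is a *transformation model* if the Lie algebra generated by all its sensitivity fields has dimension at most three.

In a transformation model, $T_n(\cdot\,;w_{1:n})$ is the nonrandom map $T_n(\cdot\,;0)$ composed with a flow of fields from this algebra. By the classification of Lie (1880), such flows are locally translations, affine maps or Möbius maps in a suitable coordinate, away from their common fixed points. The data therefore enter $P_n$ through at most three parameters.

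By (2.2), a transformation model must satisfy a condition that can be checked on a single copula:

$$\text{the kernel }\ \partial_vH_n(u,v)/c_n(u,v)\ \text{ has rank at most three.} \tag{2.3}$$

### 2.4 Related work

Hahn et al. (2018) derive the Gaussian and Clayton sequences from conjugate models, and propose a nonparametric mixture update with a fixed Gaussian copula. They study its consistency by the almost supermartingale method of Martin and Tokdar (2009). Fong et al. (2023) identify a gap in that argument and state a Hellinger consistency theorem for the same update. We use neither result. The second proof applies an inequality established for densities to a pointwise lower limit of densities, which need not integrate to one. Our Proposition 2 records the weak conclusion that their method gives for Lipschitz copulas.

Garelli et al. (2024) study convergence of copula predictives under the recursion's own law. Fong and Yiu (2024) obtain consistency and a Bernstein–von Mises theorem for plug-in predictives, which stay in a parametric family by construction. Frazier and Wang (2026) and Wang et al. (2026) examine how a discrepancy between the limiting predictive and the truth affects inference. Our results show when a copula recursion cannot avoid such a discrepancy.

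Several tools come from elsewhere. The covering argument adapts the smoothing method for bounding the dimension of attractors (Mallet-Paret, 1976; Málek and Pražák, 2002). The support argument follows the controllability approach of Stroock and Varadhan (1972). Functional equations like the one behind Theorem 3 go back to Narumi (1923). The normal and gamma families are also the exceptions in Ferguson's (1962) theorem on exponential location families.

## 3 Illustrations

Besides the standard one-parameter families, we consider the mixture update

$$c_n=1-\alpha_n+\alpha_n c,\qquad \alpha_n\in(0,1), \tag{3.1}$$

for a fixed copula density $c$. Call a positive sequence *harmonic* if it equals $a/n+O(n^{-2})$ for some $a>0$. The weights $\alpha_n=(2-1/n)/(n+1)$ of Fong et al. (2023) are harmonic.

**Proposition 1.**

(a) Gaussian copulas with harmonic correlations are parametric of rank one and form a transformation model.

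(b) Clayton copulas with harmonic parameters $\theta_n$ are parametric of rank one. They form a transformation model if and only if $1/\theta_{n+1}=1/\theta_n+1$ for every $n$.

(c) Frank copulas with harmonic parameters are bounded and parametric of rank one. They never form a transformation model.

(d) If $c\not\equiv1$ is analytic on the closed unit square and $\alpha_n=O(1/n)$, then (3.1) is regular and bounded, and is not a transformation model. It is parametric if $\alpha_n$ is harmonic and $c-1$ is a symmetric positive semidefinite kernel of finite rank.

**Example 1 (Bernstein copulas).** Let $\beta_1,\ldots,\beta_M$ be the $\mathrm{Beta}(i,M-i+1)$ densities, and put

$$c^{(M)}(u,v)=\frac1M\sum_{i=1}^M\beta_i(u)\beta_i(v).$$

With this copula, (3.1) repeats the first predictive update of a Dirichlet mixture of the $\beta_i$ (Petrone, 1999). The kernel $c^{(M)}-1$ is positive semidefinite of rank $M-1$. Its range consists of the centred polynomials of degree less than $M$.

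## 4 Theory

### 4.1 Polynomial rates

**Theorem 1.** Assume Condition 1. If $\Pr(\mathcal C_{\rm poly})>0$ for some absolutely continuous $F_0$, then the recursion is a transformation model.

This is not a minimax bound. Outside transformation models it excludes a polynomial rate at each individual $F_0$, however smooth, including $F_0=P_0$.

**Corollary 1.** Under (3.1), with $c\not\equiv1$ analytic on the closed unit square and $\alpha_n=O(1/n)$, every absolutely continuous $F_0$ satisfies

$$\limsup_n\, n^\delta\|P_n-F_0\|=\infty\quad\text{for all }\delta>0,\quad\text{a.s.}$$

For comparison, the posterior variance of $P_\infty(y)$ in this setting is at most $\sum_{j>n}\alpha_j^2=O(1/n)$.

### 4.2 Consistency of parametric copula models

**Theorem 2.** Assume Condition 2.

(a) If $\Pr(\mathcal C)>0$ for some absolutely continuous $F_0$, then the recursion is a transformation model and $m\le3$.

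(b) If the model is bounded and is not a transformation model, then $\liminf_n\|P_n-F_0\|>0$ a.s. for every absolutely continuous $F_0$.

A parametric copula model with four or more parameters is thus consistent nowhere. With one parameter the exceptions can be listed.

**Theorem 3.** Assume Condition 2 with $m=1$. Suppose that each $c_n$ is symmetric and that $\partial_vH_n<0$. If $\Pr(\mathcal C)>0$ for some absolutely continuous $F_0$, then one of the following holds.

(a) Every $c_n$ is a Gaussian copula.

(b) From some index on, the $c_n$ are the successive predictive copulas of a gamma model with known shape and a gamma prior on the rate, possibly with the order of the sample space reversed.

Exceptions do occur. Take Clayton copulas with $1/\theta_{n+1}=1/\theta_n+1$, and put $\psi=P_0^{-\theta_1}-1$. Then

$$P_n=\Big\{1+\frac{\psi}{1+\sum_{i\le n}\psi(Y_i)}\Big\}^{-(n+1/\theta_1)} .$$

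Under $F_0=e^{-\lambda\psi}$ the $\psi(Y_i)$ are exponential, and $\mathcal C_{\rm poly}$ holds almost surely. Together with Proposition 1(b), this shows that a harmonic Clayton sequence has $\Pr(\mathcal C)>0$ at some density if and only if it is exactly this Bayesian sequence.

### 4.3 The Kullback–Leibler property

**Theorem 4.** Take (3.1) with $c=c^{(M)}$, $M\ge3$, and harmonic weights.

(a) The martingale prior is concentrated on densities. Its Kullback–Leibler support contains every $f_0$ with $\mathrm{KL}(f_0,p_0)<\infty$.

(b) For every density $f_0$, $\liminf_n\|P_n-F_0\|>0$ a.s.

Bayes' rule applied to this same prior is weakly consistent at every $f_0$ in (a), by Schwartz's theorem. The martingale posterior is consistent at none of them. It also fails at almost every draw from its own prior, so Doob's theorem does not extend to i.i.d. sampling under a martingale posterior.

A sufficient condition is available in terms of the copula. Call $c$ *complete* if

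$$Q(\nu)=\iint\{c(u,v)-1\}\,\nu(du)\,\nu(dv)>0$$

for every non-uniform probability measure $\nu$ on $[0,1]$.

**Proposition 2.** In (3.1), let $c$ be Lipschitz and complete, with $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. If $\mathrm{KL}(f_0,p_0)<\infty$, then $\|P_n-F_0\|\to0$ and the martingale posterior is weakly consistent, a.s.

For example, take harmonic weights and a mixture $c=\sum_{M\ge2}\pi_Mc^{(M)}$ with $\sum M^2\pi_M<\infty$. If infinitely many $\pi_M$ are positive, then $c$ is complete, because moments determine $\nu$. The posterior is then consistent at every $f_0$ of finite divergence. Otherwise it is consistent at no density, by Theorem 2(b) and Proposition 1(d).

## 5 Discussion

Within Condition 1, a copula recursion can learn at a polynomial rate only if it is a transformation model. To learn a richer family at such a rate, one must leave this class, for instance through a shrinking bandwidth, larger steps, or copulas that depend on past data. The negative results also apply to the multivariate recursion of Fong et al. (2023) built from a copula as in Proposition 1(d), since its first marginal obeys (1.1).

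Three questions remain open here. First, update (3.1) with a fixed Gaussian copula grows exponentially on the logit scale, so our theorems say nothing about it. Second, we do not decide consistency for incomplete copulas of infinite rank, although Corollary 1 excludes polynomial rates for the analytic ones. Third, Theorems 1–3 give necessary conditions, and we do not claim that every transformation model is consistent somewhere.

## Appendix A: Proofs

The constant $K$ may change from line to line. We repeatedly use the fact that a nonzero real analytic function on $\mathbb R^n$ vanishes only on a Lebesgue null set. We also use Landau's inequality: on an interval of length $t$,

$$|f'|\le 2\sup|f|/t+t\sup|f''|.$$

### A.1 Preliminaries

The variables $X_j=\operatorname{logit}F_0(Y_j)$ are i.i.d. with law $\ell$. Define the strictly increasing functions

$$\zeta_n(x)=\operatorname{logit}P_n[F_0^{-1}\{\sigma(x)\}].$$

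Almost surely $W_j=\zeta_{j-1}(X_j)$, and

$$\zeta_j(x)=\zeta_{j-1}(x)+j^{-1}A_j\{\zeta_{j-1}(x),\zeta_{j-1}(X_j)\}. \tag{A.1}$$

Fix a sequence $(X_j)$, an integer $L$ and $\delta\in(0,1/2]$. An *$(L,\delta)$-path* is any sequence of functions $(\zeta_j)_{j\ge L}$ that obeys (A.1) for $j>L$ and satisfies

$$|\sigma\{\zeta_j(x)\}-\sigma(x)|\le j^{-\delta},\qquad |\zeta_j(x)|\le L\langle x\rangle\qquad(x\in\mathbb R,\ j\ge L). \tag{A.2}$$

On $\mathcal C_{\rm poly}$ the actual sequence is an $(L,\delta)$-path for some $\delta$ and all large $L$. For $q>0$ this is the definition. For $q=0$ the second bound follows from the first. Indeed, with $j=\max(n,\lceil e^{(|x|+3)/\delta}\rceil)$ we have $|\zeta_j(x)-x|\le1$ and $|\zeta_j(x)-\zeta_n(x)|\le C\log(j/n)$.

**Lemma 1.** Almost surely the following hold for all large $n$.

(a) $|X_n|\le2\log n$.

(b) $n^{-1}\sum_{j\le n}\langle X_j\rangle^{2q+1}=E\langle X_1\rangle^{2q+1}+o(1)$. Under Condition 2, also $n^{-1}\sum_{j\le n}e'(X_j)\bar e(X_j)^{\mathrm T}=-I+o(1)$.

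(c) $\sum_{j>n}j^{-1}\mathbb 1(|X_j|>\frac\delta2\log j)\le n^{-\delta/3}$.

(d) For $i\in\{0,1\}$, $n<n'\le2n$ and $|z|\le\log^2n$,

$$\Big|\sum_{n<j\le n'}j^{-1}\partial_z^iA_j(z,X_j)\Big|\le n^{-1/5}.$$

*Proof.* Part (a) follows from the Borel–Cantelli lemma. Part (b) is the strong law, since integration by parts gives

$$\int e'\bar e^{\mathrm T}d\ell=-\int ee^{\mathrm T}d\ell=-I. \tag{A.3}$$

Part (c) holds because $\sum_j j^{-1+\delta/3}\mathbb 1(|X_j|>\frac\delta2\log j)$ has finite mean.

For (d), take $|z|\le1+\log^2n$. The uniform marginals of the copula give $E\sigma\{z+A_j(z,X_j)/j\}=\sigma(z)$. The event $|X_j|>\log^3n$ has probability $o\{n^{-3}\sigma'(z)\}$. Off this event, $A_j$ and its first two derivatives are at most $n^{o(1)}$.

Since $\sigma(z+t)-\sigma(z)=\sigma'(z)\{t+O(t^2)\}$ for $|t|\le1$, the variable $A_j(z,X_j)\mathbb 1(|X_j|\le\log^3n)$ has mean $O(n^{-1+o(1)})$. Apply Hoeffding's inequality, with a union bound over $n'$ and a grid in $z$ of mesh $1/n$. By Borel–Cantelli and (a), the sum with $i=0$ is eventually at most $n^{-0.45}$. Landau's inequality with $t=n^{-0.225}$ gives the case $i=1$. ∎

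Write $I_n=[-3\log n,3\log n]$. In the next two lemmas the sequence $(X_j)$ is fixed and satisfies Lemma 1.

**Lemma 2.** For all large $n$, every $(L,\delta)$-path satisfies $\sup_{x\in I_n}|\zeta_n(x)-x|\le n^{-\delta/7}$.

*Proof.* Let $x\in I_n$ and $j>n$. By (A.2) and Lemma 1(a), both arguments of $A_j$ in (A.1) are $O(\log j)$. So $A_j$ and its derivatives are at most $j^{o(1)}$ at all the points used below.

Consider a block $i<j\le i'=i+\lceil i^{1-\delta/6}\rceil$ with $i\ge n$. Within it, $|\zeta_j(x)-\zeta_i(x)|\le i^{-\delta/6+o(1)}$. If $|X_j|\le\frac\delta2\log j$, the first bound in (A.2) gives $|\zeta_{j-1}(X_j)-X_j|\le Kj^{-\delta/2}$. Lemma 1(c) controls the remaining indices. Therefore

$$\zeta_{i'}(x)-\zeta_i(x)=\sum_{i<j\le i'}j^{-1}A_j\{\zeta_i(x),X_j\}+O(i^{-\delta/3+o(1)}).$$

By Lemma 1(d), the right side is $O(i^{-\delta/3+o(1)})$. There are $O(i^{\delta/6})$ consecutive blocks between $i$ and $2i$. Summing over all blocks from $n$ onwards, and using $\zeta_j(x)\to x$, gives $|\zeta_n(x)-x|\le n^{-\delta/6+o(1)}$. ∎

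### A.2 Theorem 1

The main step shows that, for given future data, only a finite-dimensional set of present states can lead to a polynomial rate.

**Lemma 3.** There is a finite $D$, depending only on $C$, $q$ and $\delta$, with the following property. For every $L$ there is $n_0>L$ such that the restrictions of $\zeta_{n_0}$ to $[-1,1]$, taken over all $(L,\delta)$-paths, form a set of upper box dimension at most $D$ in the uniform norm. Under Condition 2, with $\delta$ small enough, one may take $D=m$.

*Proof.* Put $\gamma=\delta/14$. For two paths with difference $\Delta_j$, define the pseudometric

$$d_n=\sup_{j\ge n}\ \sup_{x\in I_j}\ \frac{j^\gamma|\Delta_j(x)|}{\langle x\rangle^{q+1}} .$$

Lemma 2 gives $d_n\le2n^{-\gamma}$. In this proof $K$ does not depend on $L$ or on $(X_j)$, and the $o(1)$ terms are uniform over paths.

*Step 1: a backward representation.* For $x\in I_n$ and $j>n$, the mean value theorem gives

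$$\Delta_j(x)=(1+a_j/j)\Delta_{j-1}(x)+b_j\Delta_{j-1}(X_j)/j .$$

Since $X_j\in I_{j-1}$, Lemma 2 shows that $a_j$ and $b_j$ are within $j^{-\gamma}$ of $\partial_zA_j(x,X_j)$ and $\partial_wA_j(x,X_j)$. Lemma 1(d), applied on dyadic blocks, then gives $\prod_{n<i\le j}(1+a_i/i)=1+o(1)$ uniformly in $j$. As $\Delta_j(x)\to0$, we can solve backwards:

$$\Delta_n(x)=-\sum_{j>n}\frac1j\Big\{\partial_wA_j(x,X_j)+o(1)\langle x\rangle^q\langle X_j\rangle^q\Big\}\Delta_{j-1}(X_j). \tag{A.4}$$

By Lemma 1(b) and summation by parts, $\sum_{j>n}j^{-1-\gamma}\langle X_j\rangle^{2q+1}\le Kn^{-\gamma}$. For fixed $\eta\in(0,1)$ and large $n$, the terms with $j\le(1+\eta)n$ contribute at most $K\eta n^{-\gamma}$. Hence (A.4) gives

$$|\Delta_n(x)|\le K\langle x\rangle^qn^{-\gamma}d_n\qquad(x\in I_n). \tag{A.5}$$

Using the bound on $\partial_z\partial_wA_j$, it also gives, for fixed $R$ and large $n$,

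$$|\Delta_n(x)-\Delta_{n'}(x')|\le K\langle R\rangle^q\eta\, n^{-\gamma}d_n \tag{A.6}$$

whenever $|x|,|x'|\le R$, $|x-x'|\le\eta$ and $n\le n'\le(1+\eta)n$.

*Step 2: covering.* Choose $R$ with $K/\langle R\rangle\le1/2$, and then $\eta$ with $K\langle R\rangle^q\eta\le1/2$. Let $\mathcal X$ be a finite $\eta$-net of $[-R,R]$. Take $n_0$ large and put $n_{i+1}=\lfloor(1+\eta)n_i\rfloor\ge(1+\eta/2)n_i$.

For $n_i\le n<n_{i+1}$, use (A.5) when $|x|>R$ and (A.6) otherwise. This gives

$$\frac{n^\gamma|\Delta_n(x)|}{\langle x\rangle^{q+1}}\le\frac12d_{n_i}+n_{i+1}^\gamma\max_{\mathcal X}|\Delta_{n_{i+1}}|\qquad(x\in I_n).$$

It follows that

$$d_{n_i}\le\max\Big\{d_{n_{i+1}},\ 2n_{i+1}^\gamma\max_{\mathcal X}|\Delta_{n_{i+1}}|\Big\}. \tag{A.7}$$

Take a set of paths of $d_{n_{i+1}}$-diameter at most $\epsilon$. For each $x\in\mathcal X$, the values $n_{i+1}^\gamma\zeta_{n_{i+1}}(x)$ lie in an interval of length $\langle R\rangle^{q+1}\epsilon$. Cut these intervals into pieces of length at most $\epsilon/2$. By (A.7), this splits the set into at most $J=\lceil2\langle R\rangle^{q+1}\rceil^{|\mathcal X|}$ sets of $d_{n_i}$-diameter at most $\epsilon$.

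The set of all paths has $d_{n_i}$-diameter at most $2(1+\eta/2)^{-\gamma i}$. After $i$ backward steps it is covered by $J^i$ sets with at most this $d_{n_0}$-diameter. So we may take

$$D=\frac{\log J}{\gamma\log(1+\eta/2)} .$$

*Step 3: the parametric case.* Assume Condition 2, with $2\gamma$ at most the smallest diagonal entry of $\Lambda$. Landau's inequality gives $\partial_wA_j(x,w)=\bar e(x)^{\mathrm T}\Lambda e'(w)+o(1)\langle x\rangle^q\langle w\rangle^q$. So (A.4) becomes

$$\Delta_n(x)=\bar e(x)^{\mathrm T}s_n+o(1)\langle x\rangle^qn^{-\gamma}d_n,\qquad s_n=-\sum_{j>n}\frac{\Lambda e'(X_j)}{j}\Delta_{j-1}(X_j). \tag{A.8}$$

Define the $n_i$ as before, now with $\eta$ small, and write $d=d_{n_0}$. For $n_i\le n\le n_{i+1}$ we have $|s_n|\le Kn_i^{-\gamma}d$ and $|s_n-s_{n_i}|\le K\eta n_i^{-\gamma}d$. Substitute (A.8) into the increments of $s_n$ and apply Lemma 1(b). For large $n_0$,

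$$|s_{n_{i+1}}-(I-\eta\Lambda)s_{n_i}|\le K\eta^2n_i^{-\gamma}d .$$

Thus $t_i=n_i^\gamma|s_{n_i}|$ satisfies $t_{i+1}\le(1-\gamma\eta)t_i+K\eta^2d$, so $t_i\le t_0+K\eta d$. By (A.8), $d\le Kt_0+K\eta d$, and hence $d\le Kt_0$ for small $\eta$.

The components of $\bar e$ are linearly independent. Choose $x_1,\ldots,x_m$ so that the vectors $\bar e(x_a)$ form a basis. Then (A.8) gives $t_0\le Kn_0^\gamma\max_a|\Delta_{n_0}(x_a)|+o(1)d$. The path is therefore a Lipschitz function of the $m$ bounded numbers $\zeta_{n_0}(x_a)$. ∎

**Lemma 4.** If $\Pr(\mathcal C_{\rm poly})>0$, there is a finite $D$ such that $S_1,\ldots,S_n$ span at most $D$ dimensions, for all $n$ and $w_{1:n}$. Under Condition 2 one may take $D=m$.

*Proof.* Fix a small $\delta$ such that, with positive probability, $(\zeta_j)$ is an $(L,\delta)$-path for all large $L$. Take $D$ from Lemma 3. Suppose that the functions $\partial_{w_i}T_n(\cdot\,;w^0)$ span $r>D$ dimensions for some $n$ and $w^0\in\mathbb R^n$. Increasing $n$ if necessary, we may assume that $w\mapsto h_j(w,w)$ is nonconstant for every $j>n$. Its critical points are then countable.

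Fix $X_{n+1},X_{n+2},\ldots$ and put $z_j=\zeta_0(X_j)$. For $w\in\mathbb R^n$ define $U_n=T_n$ and

$$U_j(z;w)=h_j\{U_{j-1}(z;w),U_{j-1}(z_j;w)\}.$$

The sequence $U_j(\zeta_0;w)$ obeys (A.1), and equals $\zeta_j$ when $w=W_{1:n}$. A directional derivative $\xi_j$ of $U_j$ at $w^0$ satisfies

$$\xi_j(z)=\partial_zh_j\;\xi_{j-1}(z)+\partial_wh_j\;\xi_{j-1}(z_j).$$

For almost every future sequence, no $U_{j-1}(z_j;w^0)$ is one of the critical points above. If $\xi_j\equiv0$, setting $z=z_j$ then gives $\xi_{j-1}(z_j)=0$, and hence $\xi_{j-1}\equiv0$. So the directional derivatives span $r$ dimensions at every later time.

Fix $L>n$ and take $n_0$ from Lemma 3. The derivatives are analytic in $z$, so they remain independent on the bounded infinite set $\zeta_0([-1,1])$. There are therefore $x_1,\ldots,x_r\in[-1,1]$ such that

$$w\mapsto\big(U_{n_0}\{\zeta_0(x_i);w\}\big)_{i\le r}$$

is a submersion at $w^0$. Being analytic, it is a submersion almost everywhere, so preimages of null sets are null.

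By Lemma 3, the $w$ that generate $(L,\delta)$-paths are mapped into a set of dimension at most $D<r$. They therefore form a null set. But $W_{1:n}$ has an absolutely continuous law and is independent of $X_{n+1},X_{n+2},\ldots$. Fubini's theorem and a union over $L$ contradict the choice of $\delta$. ∎

*Proof of Theorem 1.* Let $\mathfrak g_n$ be the linear span of all sensitivity fields of the recursion with copulas $c_{n+1},c_{n+2},\ldots$. Then

$$h_{n+1}(\cdot,w)^*\mathfrak g_{n+1}\subseteq\mathfrak g_n\quad\text{for every }w. \tag{A.9}$$

By Lemma 4, some $n$ and $w^0$ maximise the dimension of the span of $S_1,\ldots,S_n$. No continuation of $w^0$ can enlarge this span, so it contains $T_n(\cdot\,;w^0)^*\mathfrak g_n$. Thus $\mathfrak g_n$ is finite-dimensional. The dimensions are nonincreasing, so (A.9) is an equality from some index $N$ on. Consequently

$$\mathfrak a(w_{1:N})=T_n(\cdot\,;w_{1:n})^*\mathfrak g_n\qquad(n\ge N)$$

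depends neither on $n$ nor on $w_{N+1},w_{N+2},\ldots$.

Suppose first that $\mathfrak g_N=0$. Then $c_n\equiv1$ for $n>N$, so $P_N=F_0$ with positive probability. By analyticity $T_N$ does not depend on $w_{1:N}$, and all sensitivity fields vanish. From now on assume $\mathfrak g_N\ne0$.

We claim that $\mathfrak a(w_{1:N})$ is constant. Let $\chi=\operatorname{logit}\circ F_0\circ P_0^{-1}\circ\sigma$, and work on the interval where $|\chi|\le1$. For almost every outcome in $\mathcal C_{\rm poly}$, $T_n\to\chi$ there at a polynomial rate. By Lemma 2, for some $\epsilon>0$,

$$\log T_n'-\log T_{n-1}'=n^{-1}\partial_zA_n(\chi,X_n)+O(n^{-1-\epsilon}).$$

By Lemma 1(d), $\log T_n'$ converges uniformly. So $T_n\to\chi$ in $C^1$ on this interval, and $\chi'>0$.

For two such outcomes, with inputs $w$ and $\tilde w$, the maps $R_n=T_n^{-1}\circ\tilde T_n$ converge to the identity in $C^1$ on a subinterval. If $Z\in\mathfrak a(w_{1:N})$, then $R_n^*Z$ belongs to the finite-dimensional space $\mathfrak a(\tilde w_{1:N})$ and converges to $Z$ on that subinterval. All these fields are analytic, so $Z\in\mathfrak a(\tilde w_{1:N})$.

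Hence $\mathfrak a(w_{1:N})$ equals one space $\mathfrak a$ on a set of positive Lebesgue measure. This equality is expressed by the vanishing of determinants analytic in $w_{1:N}$, so it holds everywhere. This proves the claim.

For $Z\in\mathfrak g_n$ and $j\le n$, direct differentiation gives

$$\partial_{w_j}(T_n^*Z)=[S_j,T_n^*Z].$$

So every sensitivity field lies in the Lie algebra $\mathfrak n$ of analytic fields $S$ with $[S,\mathfrak a]\subseteq\mathfrak a$. The fields commuting with a nonzero analytic field are its constant multiples. The natural map from $\mathfrak n$ to the endomorphisms of $\mathfrak a$ thus has kernel of dimension at most one, and $\mathfrak n$ is finite-dimensional.

We finish with Lie's argument. Choose a basis of $\mathfrak n$ with distinct orders of vanishing at the origin. If $i<j$ are the two largest orders, the bracket of the corresponding fields has order exactly $i+j-1$. This cannot exceed $j$, so $i\le1$ and $\dim\mathfrak n\le3$. ∎

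Corollary 1 follows from Theorem 1 and Proposition 1(d).

### A.3 Theorem 2

We show that $\mathcal C=\mathcal C_{\rm poly}$ up to a null set. Monotonicity of distribution functions gives

$$\|P_n-F_0\|^3\le3\int|\sigma(\zeta_n)-\sigma|^2d\ell\le3\int|\zeta_n(x)-x|^2\,\ell(dx). \tag{A.10}$$

Let $\mathcal F_n$ be generated by $Y_{1:n}$. Fix $L$, a small $\epsilon$ and a large $N$. Let $\tau$ be the first $n\ge N$ at which $\|P_n-F_0\|>\epsilon$ or, if $q>0$, the bound in (2.1) fails. For $N\le n<\tau$ put

$$r_n=\int e(\zeta_n)\,d\ell=E\{e(W_{n+1})\mid\mathcal F_n\},\qquad M_n=-\int e'(\zeta_n)\bar e(\zeta_n)^{\mathrm T}d\ell .$$

By (A.3) and dominated convergence, $M_n$ is as close to $I$ as we wish when $\epsilon=\epsilon(L)$ is small. Taylor's formula gives

$$\int e(\zeta_{n+1})\,d\ell=r_n-\frac{M_n\Lambda e(W_{n+1})}{n+1}+O(n^{-2}\langle X_{n+1}\rangle^K).$$

Let $2\gamma$ be the minimum of $1/2$ and the diagonal entries of $\Lambda$. The conditional second moment of the last display is at most $\{1-2\gamma/(n+1)\}|r_n|^2+Kn^{-2}$. By iteration, on $\{\tau>N\}$,

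$$E\{|r_n|^2\mathbb 1(\tau>n)\mid\mathcal F_N\}\le K(|r_N|^2+N^{-1})(N/n)^{2\gamma}.$$

On $\{\tau>n\}$, the increment $\zeta_{n+1}(x)-\zeta_n(x)$ has conditional mean of size at most $K\langle x\rangle^q(|r_n|/n+n^{-2})$. Its conditional second moment is at most $K\langle x\rangle^{2q}n^{-2}$. Apply Minkowski's inequality to the drift and Doob's inequality to the martingale part. For $i\ge N$,

$$E\Big\{\int\sup_{n,n'\ge i}|\zeta_{n\wedge\tau}-\zeta_{n'\wedge\tau}|^2d\ell\ \Big|\ \mathcal F_N\Big\}\le K(|r_N|^2+N^{-1})(N/i)^{2\gamma}. \tag{A.11}$$

On $\mathcal C\cap\{\tau=\infty\}$ we have $\zeta_{n'}(x)\to x$. Borel–Cantelli along powers of two, followed by (A.10), gives $\|P_n-F_0\|=O(n^{-\gamma/3})$ on this event. A countable union over $L$ and $N$ covers $\mathcal C$. Theorem 1 now shows that the recursion is a transformation model when $\Pr(\mathcal C)>0$.

In that case the kernels $nB_{n,w}(z)$ have rank at most three. They converge pointwise to $\bar e(z)^{\mathrm T}\Lambda e'(w)$, which has rank $m$. So $m\le3$, proving (a).

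For (b), let $q=0$ and suppose $\|P_N-F_0\|\le\eta<\epsilon$. Then $|r_N|\to0$ as $\eta\to0$. If $\tau<\infty$, then (A.10) gives

$$\epsilon^3/3\le2\eta^2+2\int|\zeta_\tau-\zeta_N|^2d\ell.$$

By (A.11), the conditional probability of $\tau<\infty$ tends to zero as $\eta\to0$ and $N\to\infty$. Apply this at the first time after a large index at which $\|P_n-F_0\|\le\eta$. Since $\epsilon$ is arbitrary, $\liminf_n\|P_n-F_0\|=0$ implies $\mathcal C$ almost surely. Part (a) completes the proof. ∎

### A.4 Theorem 3

*Step 1: reduction to a location model.* By Section A.3 and Lemma 4, $S_n$ and $S_{n+1}$ are always proportional. They do not vanish, because $\partial_vH_n<0$. So $\partial_wh_n(z,w)$ is a function of $w$ times $B_{n+1,0}\{h_n(z,w)\}$.

Let $t_n$ be an increasing primitive of $1/|B_{n+1,0}|$. Then $t_n\{h_n(z,w)\}$ is a function of $z$ plus a strictly decreasing function of $w$. By (2.2), the function of $z$ is affine in $t_{n-1}$. Rescale the $t_n$ successively so that it equals $t_{n-1}$. Distinct translates of the range of $t_{n-1}$ then coincide, so every range is $\mathbb R$.

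With $G_n=\sigma\circ t_n^{-1}$, we obtain

$$H_n\{G_{n-1}(y),G_{n-1}(x)\}=G_n\{y-\phi_n(x)\},\qquad\phi_n'>0 .$$

Each $G_n$ has a positive analytic density $g_n$. Symmetry of $c_n$ says that the joint density

$$g_{n-1}(x)\,g_n\{y-\phi_n(x)\} \tag{A.12}$$

is symmetric in $(x,y)$.

*Step 2: a differential equation.* Write $\phi=\phi_n$ and $l=\log g_n$. Integrability gives $l''\not\equiv0$. Taking the mixed derivative of the logarithm of (A.12),

$$\phi'(x)\,l''\{y-\phi(x)\}=\phi'(y)\,l''\{x-\phi(y)\}. \tag{A.13}$$

If $\phi'\equiv1$, symmetry makes $g_{n-1}(x)/g_{n-1}(y)$ a function of $x-y$, contradicting integrability. So $y-\phi(x)$ and $x-\phi(y)$ are independent coordinates on some open set on which both sides of (A.13) are nonzero.

Taking logarithms and mixed derivatives again shows that $\log|l''|$ satisfies (A.13) in place of $l$. Dividing the two equations, $(\log|l''|)''/l''$ is locally constant. Writing $l''=\pm\psi^{-2}$, this says that $\psi\psi''-\psi'^2$ is constant, so $\psi''/\psi$ is constant.

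By analytic continuation $l''\psi^2=\pm1$ on all of $\mathbb R$. Thus $\psi$ has no zeros, and the sign is negative by integrability. After rescaling the line, either $\psi$ is constant or $\psi(x)=\pi_0e^{-x/2}+\pi_1e^{x/2}$ with $\pi_0,\pi_1\ge0$.

*Step 3: the solutions.* By (A.13), $\psi\{y-\phi(x)\}/\sqrt{\phi'(x)}$ is symmetric. If $\psi$ is constant, then $\phi$ is affine and (A.12) is bivariate normal.

If $\pi_0=0$, symmetry makes $(e^\phi)'$ a positive multiple of $e^{-x}$. This is impossible for a positive function on $\mathbb R$. The case $\pi_1=0$ is its mirror image.

Otherwise $g_n\in\mathcal B(a,b)$ for some $a,b>0$, where $\mathcal B(a,b)$ denotes the translates of the density proportional to $e^{ax}(1+e^x)^{-a-b}$. The symmetric function above is then a symmetric bilinear form in $e^{\pm x/2}$ and $e^{\pm y/2}$. Comparing coefficients gives

$$e^{\phi(x)}\propto\frac{\kappa_0+\kappa_1e^x}{\kappa_1+\kappa_2e^x},\qquad\kappa_i\ge0,\quad\kappa_1^2>\kappa_0\kappa_2 .$$

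So (A.12) is proportional to

$$e^{a(x+y)}\{\kappa_0+\kappa_1(e^x+e^y)+\kappa_2e^{x+y}\}^{-a-b},$$

and its marginal is

$$g_{n-1}(x)\propto e^{ax}(\kappa_0+\kappa_1e^x)^{-b}(\kappa_1+\kappa_2e^x)^{-a}.$$

This marginal is not normal. Hence either every step is Gaussian or none is.

Suppose none is. For $n\ge2$, $g_{n-1}$ must itself belong to a rescaled class $\mathcal B$. If $\kappa_0\kappa_2>0$, the complex poles of $(\log g_{n-1})''$ lie on two vertical lines, whereas for such a class they lie on one. If $\kappa_0=\kappa_2=0$, then $g_{n-1}$ is not integrable. So exactly one of $\kappa_0,\kappa_2$ vanishes.

When $\kappa_2=0$, the pair $(e^x,e^y)$ has the law of two gamma observations with shape $a$ and a common gamma-distributed rate. This is the conjugate update, which takes $\mathcal B(a',b')$ to $\mathcal B(a',a'+b')$. When $\kappa_0=0$ we get its reflection, which takes $\mathcal B(a',b')$ to $\mathcal B(a'+b',b')$.

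*Step 4: the type eventually stays fixed.* In both types $0<\phi_n'<1$. The mean of $\phi_n'$ under $g_{n-1}$ is $a'/(a'+b')$ in the first type and $b'/(a'+b')$ in the second. It therefore exceeds $1/2$ at every change of type.

On the other hand, $\phi_n'\{t_{n-1}(w)\}=-B_{n,w}(w)\to0$ by Condition 1, and $w$ has law $\ell$. The mean tends to zero by bounded convergence, so the type changes only finitely often. ∎

### A.5 Theorem 4

Part (b) follows from Proposition 1(d) and Theorem 2(b). We prove (a).

Let $\mathcal D$ be the topological group of increasing $C^1$ diffeomorphisms of $[0,1]$. Write

$$H_j(u,v)=u+\alpha_jZ_v(u),\qquad Z_v(u)=\int_0^u\{c^{(M)}(s,v)-1\}\,ds.$$

Under the martingale prior, $V_j=P_{j-1}(Y_j)$ are i.i.d. uniform. Put $\Psi_{n,j}=H_j(\cdot,V_j)\circ\cdots\circ H_{n+1}(\cdot,V_{n+1})$, so that $P_j=\Psi_{0,j}\circ P_0$.

*Step 1: the tail is small.* The sequence $\Psi_{n,j}$ is a martingale in the Sobolev space $W^{2,2}[0,1]$, which embeds in $C^1$. While it is within distance one of the identity, its increments have norm at most $K\alpha_j$. By stopping and Doob's inequality, with probability at least $1-K\epsilon^{-2}\sum_{j>n}\alpha_j^2$ it stays within $\epsilon$ of the identity and converges. Hence $\Psi_{0,\infty}\in\mathcal D$ almost surely, and $p_\infty=\Psi_{0,\infty}'(P_0)\,p_0$.

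*Step 2: every diffeomorphism can be approached.* Let $\Gamma$ consist of those elements of $\mathcal D$ whose every neighbourhood contains, for all large $n$, some $\Psi_{n,j}$ for a suitable choice of $j$ and of the inputs. This is a closed semigroup. Let $\mathcal W$ be the set of smooth fields, vanishing at $0$ and $1$, whose forward flows lie in $\Gamma$.

Convergence of Euler's scheme gives $Z_v\in\mathcal W$, since $\alpha_n\to0$ and $\sum\alpha_n=\infty$. The set $\mathcal W$ is closed under $C^2$ limits. By the product and commutator formulas for flows, it is a convex cone and contains $\pm[Z,\tilde Z]$ whenever it contains $\pm Z$ and $\pm\tilde Z$.

Since $\int Z_v\,dv=0$, the closed cone generated by the $Z_v$ is their linear span. For $M\ge3$ this contains $u(1-u)$ and $u^2(1-u)$. For a polynomial $\pi$,

$$[u(1-u),\,u(1-u)\pi]=u(1-u)\cdot u(1-u)\pi',$$

which raises the degree of a nonconstant $\pi$ by one. So $\mathcal W$ contains all polynomial fields vanishing at the endpoints, and hence all smooth ones.

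A smooth element of $\mathcal D$ is joined to the identity by linear interpolation. It is therefore the flow of a time-dependent field, and so a limit of products of flows. Thus $\Gamma=\mathcal D$.

*Step 3: support.* Choose an input sequence along which $\Psi_{0,n}\to\Psi_*\in\mathcal D$. Given $\Psi\in\mathcal D$, apply Step 2 to $\Psi\circ\Psi_*^{-1}$. For arbitrarily large $j$, a nonempty open set of inputs then places $\Psi_{0,j}$ as near to $\Psi$ as we wish. The tail $\Psi_{j,\infty}$ is independent of these inputs, so Step 1 shows that $\Psi_{0,\infty}$ has full support in $\mathcal D$.

Finally,

$$\mathrm{KL}(f_0,p_\infty)=\mathrm{KL}(f_0,p_0)-\int\log\Psi_{0,\infty}'(P_0)\,dF_0 .$$

The integral is continuous on $\mathcal D$. By the Donsker–Varadhan formula, its supremum over $\mathcal D$ is $\mathrm{KL}(f_0,p_0)$. Every Kullback–Leibler neighbourhood of $f_0$ therefore has positive prior probability. ∎

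### A.6 Proposition 1

(a) The update is

$$\Phi^{-1}(H)=\frac{\Phi^{-1}(u)-\rho\Phi^{-1}(v)}{\sqrt{1-\rho^2}}.$$

All derivatives of $\operatorname{logit}\circ\Phi$ and of its inverse grow at most polynomially. Taylor expansion in $\rho$ gives Conditions 1 and 2 with $e=\Phi^{-1}\circ\sigma$. Every sensitivity field is constant in the coordinate $\Phi^{-1}(u)$.

(b) Here $H=\{1+v^\theta(u^{-\theta}-1)\}^{-1-1/\theta}$. Put $s=-\log u$, $\theta'=\theta/(1+\theta)$ and $L_\theta(u)=\log\{(e^{\theta s}-1)/\theta\}$. The update becomes

$$L_{\theta'}(H)=L_\theta(u)+\theta\log v+\log(1+\theta).$$

For $\theta\in[0,1]$, all derivatives of $L_\theta\{\sigma(z)\}$ in $(z,\theta)$ grow at most polynomially. Its derivative in $z$ has modulus at least $1/(K\langle z\rangle)$. Also $v^\theta s\le-\log H\le2s$, so $|h|\le K\langle z\rangle\langle w\rangle$.

Implicit differentiation now bounds all derivatives of $h$ in $(z,w,\theta)$ polynomially. Expansion at $\theta=0$ gives Conditions 1 and 2 with $e=1+\log\sigma$.

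If $\theta_{n+1}=\theta_n'$ for every $n$, all sensitivity fields are constant in the coordinate $L_{\theta_1}$. Otherwise, for some $n$, the fields $S_n$ and $S_{n+1}$ are pullbacks under one map of nonzero multiples of $1-e^{-as}$ and $1-e^{-bs}$ in the coordinate $s$, with $0<a<b$. Bracketing the second $j$ times with the first produces a nonzero multiple of $e^{-(b+ja)s}$, plus terms with slower decay. The algebra is then infinite-dimensional.

(c) If $c_n-1=O(1/n)$ in $C^2([0,1]^2)$, the same holds for $H_n/u-1$ and $(1-H_n)/(1-u)-1$. This gives the bounds in Condition 1 with $q=0$. The Frank density is analytic and equals $1+\frac\theta2(1-2u)(1-2v)+O(\theta^2)$ in $C^2$, which gives Condition 2. Its update is

$$\operatorname{logit}H=-\theta v+\log\frac{1-e^{-\theta u}}{e^{-\theta u}-e^{-\theta}} .$$

In the coordinate $u$, the fields $S_1$ and $S_2$ are therefore pullbacks of nonzero multiples of

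$$u(1-u)\qquad\text{and}\qquad 1+e^{-\theta_2}-e^{-\theta_2u}-e^{-\theta_2(1-u)}.$$

Each bracket with the first raises the degree of the polynomial multiplying $e^{\theta_2u}$ by two. The algebra is infinite-dimensional.

(d) Conditions 1 and 2 follow as in (c), using the spectral decomposition of $k=c-1$ for the latter. The kernel in (2.3) is $\alpha_n$ times

$$\frac{b(u,v)}{1+\alpha_nk(u,v)},\qquad b(u,v)=\partial_v\int_0^uk(s,v)\,ds .$$

Since $k\not\equiv0$ has zero marginals, it depends on both arguments, and $b\not\equiv0$.

We choose points $(u_i,v_i)$ inductively so that

$$D_r(\alpha)=\det\Big[\frac{b(u_i,v_j)}{1+\alpha k(u_i,v_j)}\Big]_{i,j\le r}$$

is a nonzero rational function, starting from $D_0=1$. By analyticity, almost every new point $(u,v)$ has three properties:

- $b(u,v)k(u,v)\ne0$;
- $k(u,v)$ differs from the value of $k$ in every other entry of the enlarged matrix;
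- $D_r$ is finite and nonzero at $-1/k(u,v)$.

Then $D_{r+1}$ has a pole at $-1/k(u,v)$, so it is nonzero. The function $D_4$ has finitely many zeros, while $\alpha_n$ takes infinitely many values. So (2.3) fails. ∎

### A.7 Proposition 2

Let $\nu_n$ be the law of $P_n(Y)$ for an independent $Y\sim F_0$. Since $-\log(1+t)\le-t+t^2$ for $t\ge-1/2$, for large $n$ we have

$$E\{\mathrm{KL}(f_0,p_n)\mid\mathcal F_{n-1}\}\le\mathrm{KL}(f_0,p_{n-1})-\alpha_nQ(\nu_{n-1})+\alpha_n^2\|c-1\|^2 .$$

Taking expectations and summing gives $\sum\alpha_nQ(\nu_{n-1})<\infty$ almost surely. As $\sum\alpha_n=\infty$, it follows that $\liminf_n Q(\nu_n)=0$.

Because $\|P_n-P_{n-1}\|\le\alpha_n$ and $c$ is Lipschitz, $|Q(\nu_n)-Q(\nu_{n-1})|\le K\alpha_n$. Each late passage of $Q(\nu_n)$ from below $\epsilon$ to above $2\epsilon$ therefore adds at least $\epsilon^2/(2K)$ to the convergent series. Hence $Q(\nu_n)\to0$.

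The functional $Q$ is weakly continuous on the compact set of probability measures on $[0,1]$. By completeness, $\nu_n$ converges to the uniform law. Since $\nu_n([0,P_n(y)])=F_0(y)$, this gives $\|P_n-F_0\|\to0$. The posterior variance of $P_\infty(y)$ is at most $\sum_{j>n}\alpha_j^2$, so weak consistency follows from Chebyshev's inequality. ∎
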